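# Manifold Regularization in High Dimension: How Much Unlabeled Data Is Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Niyogi (2013) showed that a learner who knows the data manifold may need far fewer labels than any supervised learner, and that infinitely many unlabeled examples can replace this knowledge. We ask how many are needed when the intrinsic dimension $d$ is large. Let the data be uniform on a closed manifold of reach at least one, with volume at most $K$ times that of the unit $d$-sphere and at most $k$ Laplace eigenvalues below $\lambda$. Suppose that $\log K$ and $\lambda$ are $O(d)$, and that $k$, $1/\lambda$, the ambient dimension and the ambient radius are polynomial in $d$.

We prove that $K\exp(\operatorname{polylog}d)$ unlabeled examples suffice to construct $k$ features with the approximation guarantee of the first $k$ eigenfunctions. For bounded targets, the loss is any fixed factor $1+\varepsilon$ and an inverse polynomial additive error. Conversely, for suitable parameters in this range, a small multiple of $K/d$ examples is insufficient even if all are labeled. Analyses based on small neighborhoods require exponentially more than $K$ examples. If the isometry type of the manifold is known, an eigenvalue count can replace $K$ in the upper bound. Our learner is not computationally efficient.

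**Keywords:** semi-supervised learning, manifold regularization, reach, sample complexity, minimax bounds

## 1. Introduction

Manifold regularization (Belkin et al., 2006) uses unlabeled examples to find the functions that vary slowly along the data, and labels to choose among them. Niyogi (2013) proved that the first step can be indispensable. On embedded circles, a learner who knows the manifold converges quickly, while no supervised learner converges uniformly. His Theorem 10 shows that a gap persists over a long range of sample sizes when the reach is bounded below.

That theorem is stated in the limit of infinite unlabeled data. It leaves open *how much unlabeled data replaces knowledge of the manifold*. The usual answer is that the sample must meet every small ball, which is very costly in high dimension. On the unit $d$-sphere, a typical point has no neighbor within distance $1/2$ until the sample is exponentially large.

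We show that this cost can be avoided. The relevant quantity is the volume $K$ of the manifold, measured in units of the sphere of the same dimension and reach. In the regime described in the abstract, $K$ examples are sufficient and, in the worst case, necessary, up to a factor quasi-polynomial in $d$ (Theorems 1 and 3).

Two geometric facts drive the upper bound. *First*, the uniform measure on any manifold in our class is close to a mixture of $O(K)$ Lipschitz images of a hemisphere, with no constant depending on the dimension. *Second*, Gaussian noise of size slightly below $1/\sqrt d$ per coordinate preserves the low-frequency analysis of the manifold. The first fact lets us learn the noisy distribution. The second lets us extract the features from it.

**Plan of the paper.** Section 2 states the upper bound and proves the lower bound. Section 3 gives the algorithm and its analysis. Section 4 supplies the covering estimate that the algorithm needs, and treats embeddings of a known Riemannian manifold. Section 5 concludes.

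### 1.1 The Minimax Setting

Fix integers $D>d\ge2$ and $k\ge1$, and numbers $K,\rho\ge1$ and $\lambda>0$, all known to the learner. Let $\mathfrak M$ be the class of smooth compact $d$-dimensional submanifolds $M\subset\mathbb R^D$ without boundary, connected or not, such that:

1. $M$ has reach at least $1$ and lies in the ball of radius $\rho$ about the origin.
2. $\operatorname{vol}(M)\le K\operatorname{vol}(S^d)$.
3. The eigenvalues $0=\lambda_1\le\lambda_2\le\cdots$ of the Laplacian $\Delta_M$ satisfy $\lambda_{k+1}\ge\lambda$.

Any other bound on the reach is reduced to this one by scaling. Write $\mu=\mu_M$ for the uniform probability measure, $\phi_i$ for orthonormal eigenfunctions, and $\mathcal E(f)=\int|\nabla f|^2d\mu$. Unmarked norms and distances are in $L^2$ of the relevant probability measure. A learner who knows $M$ has $k$ features satisfying

$$\operatorname{dist}\big(f,\operatorname{span}(\phi_1,\dots,\phi_k)\big)\le\sqrt{\mathcal E(f)/\lambda}.\tag{1}$$

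For $\alpha\in[0,1]$, let $\mathcal P_\alpha$ consist of the laws of $(x,y)$ such that $x$ is uniform on some $M\in\mathfrak M$, $|y|\le1$, and $f(x)=E[y|x]$ satisfies $\mathcal E(f)\le\alpha\lambda$. For possibly randomized learners with $n$ labeled and $m$ unlabeled examples, define

$$R(n,m,\mathcal P_\alpha)=\inf_{\hat f}\sup_{\mathcal P_\alpha}E\|\hat f-f\|^2 .$$

Let $Q(n,\mathcal P_\alpha)$ be the corresponding risk when $M$ is revealed. Least squares over a space $\Psi$ of dimension at most $k$, truncated to $[-1,1]$, has risk at most $8\operatorname{dist}(f,\Psi)^2+Ck\log(en)/n$ (Györfi et al., 2002, Theorem 11.3). Hence

$$Q(n,\mathcal P_\alpha)\le8\alpha+Ck\log(en)/n.\tag{2}$$

Throughout, $c$ and $C$ are positive **absolute** constants. In particular, they do not depend on $d$. We write $Z$ for a standard Gaussian vector and $\gamma_\sigma$ for the law of $\sigma Z$. A law has *Poincaré constant* $\theta^2$ if $\operatorname{Var}u\le\theta^2E|\nabla u|^2$ for all smooth $u$.

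We use the following facts about manifolds of reach at least one. Here $P_x$ is the projection onto $T_xM$.

* **(G1)** $|(I-P_x)(x'-x)|\le|x'-x|^2/2$ for all $x,x'\in M$, and this condition characterizes reach at least one (Federer, 1959). The second fundamental form has norm at most one.
* **(G2)** Sectional curvatures lie in $[-2,1]$, and the injectivity radius is at least $\pi$ (Alexander and Bishop, 2006).
* **(G3)** If $|x-x'|<2$, the geodesic distance is at most $2\arcsin(|x-x'|/2)\le2|x-x'|$ (Boissonnat et al., 2019).

By (G1) and (G3), $\|P_x-P_{x'}\|_{\rm op}\le2|x-x'|$. By (G2) and comparison with the sphere, a geodesic ball of radius $h\le1$ has mass at least $(h/\pi)^d/K$.

### 1.2 Earlier Work

Singh et al. (2008) and Globerson et al. (2017) give other separations between supervised and semi-supervised learning. Finite sample guarantees are known for homology (Niyogi et al., 2008), geodesic regression (Moscovich et al., 2017), and graph Laplacian spectra (García Trillos et al., 2020, 2025; Divol, 2026). To recover the geometry of $M$, these arguments need neighbors at a scale well below the reach.

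If $\operatorname{vol}(M)=K\operatorname{vol}(S^d)$, then (G2), (G3) and volume comparison bound the mass within distance $1/2$ of a point of $M$ by $0.55^d/K$. Such arguments therefore need on the order of $1.8^dK$ examples at least, and the base grows as the bandwidth shrinks. The bounds for testing the manifold hypothesis (Fefferman et al., 2016) likewise rest on coverings. Chaubet and Divol (2025) obtain minimax spectral rates for an unknown density, on a fixed known manifold.

Gatmiry et al. (2024) learn Gaussian-smoothed measures in quasi-polynomial time when the support is covered by few balls of radius comparable to the noise per coordinate. At our noise level, even a sphere needs more than exponentially many such balls. We instead compare smoothed measures through their moments, a familiar technique (see Wu and Yang, 2020, and the recent preprint arXiv:2612.27425). The version we need is proved in Section 4.3. Its Gaussian approximation step adapts an argument of Fathi (2018).

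## 2. The Number of Unlabeled Examples

### 2.1 Upper Bound

For $\varepsilon,\delta\in(0,1/2]$, put

$$\ell=\log\frac{D+\rho+k+\log K+1/\lambda}{\varepsilon\delta}.$$

Let $H_M=\operatorname{span}\{\phi_i:\lambda_i\le(1-\varepsilon)\lambda\}$ be the space of bandlimited functions. Let $B_M$ be the largest value of $\|f\|_\infty/\|f\|$ on $H_M$.

**Theorem 1** *Suppose that $\lambda\le d/\varepsilon$ and*

$$m\ge K\exp\Big(C\varepsilon^{-10}\Big(1+\frac{\log K}{d}\Big)\ell^{16}\Big).\tag{3}$$

*There is an algorithm that maps $m$ unlabeled examples to a space $\Psi$ of functions on $\mathbb R^D$, of dimension at most $k$, with the following property. For every $M\in\mathfrak M$, with probability at least $1-\delta$:*

*(a) every bounded $f\in H^1(M)$ satisfies*
$$\operatorname{dist}(f,\Psi)\le(1+\varepsilon)\sqrt{\mathcal E(f)/\lambda}+\delta\|f\|_\infty;$$

*(b) every $f\in H_M$ satisfies*
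$$\operatorname{dist}(f,\Psi)\le(\varepsilon+\delta B_M)\|f\|.$$

The proof is in Section 3. Part (a) recovers (1) with the same number of features. Part (b) recovers the low eigenfunctions themselves when $\delta B_M$ is small.

**Corollary 2** *Under the hypotheses of Theorem 1,*

$$R(n,m,\mathcal P_\alpha)\le8(1+\varepsilon)^2\alpha+Ck\log(en)/n+C\delta.$$

*If instead $y=\operatorname{sign}f(x)$ with $f\in H_M$ and $\|f\|=1$, then for every $t>0$, empirical risk minimization over $\operatorname{sign}\Psi$ has expected error at most*

$$\mu\{|f|\le t\}+(\varepsilon+\delta B_M)^2/t^2+C\sqrt{k/n}+\delta.$$

**Proof** For the first claim, apply truncated least squares to $\Psi$. For the second, $f$ and $\psi$ can differ in sign only where $|f|\le t$ or $|f-\psi|\ge t$, as in Lemma 8 of Niyogi (2013). Apply (b), Markov's inequality, and the VC bound for a class of dimension at most $k$. ∎

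### 2.2 Lower Bound

**Theorem 3** *Let $d\ge3$, $k\ge2$, $K\ge Cd$, $D\ge C(d+\log K)$, $\rho\ge C$ and $\lambda\le c$. If $n+m\le cK/d$, then*

$$R(n,m,\mathcal P_0)\ge1/40.$$

*This holds already for manifolds with two components, labeled $+1$ and $-1$ without noise, and with $B_M\le5$.*

**Proof** Construction 1 below provides a surface $\Sigma=\Sigma_N\times\{\pm1\}$ with $N\ge cK/d$, a map $\Theta$, and a Gaussian matrix $\Gamma$. With probability at least $0.99$, the matrix is *good*. In that case $M_\Gamma=C_0\Gamma\Theta(\Sigma)\times S^{d-2}$ belongs to $\mathfrak M$, and the area Jacobian of $\Gamma\Theta$ lies in $[1/4,4]$. The label of a point is the sign of its component.

Let $s=n+m$. We generate the data by rejection sampling. Propose uniform points of $\Sigma$, accept each with probability $\min(1,\text{Jacobian}/4)$, and attach independent uniform points of $S^{d-2}$. For good $\Gamma$, Markov's inequality shows that $1600s$ proposals produce $s$ examples with probability at least $0.99$. Stop after this many proposals, and supply fixed default data on failure.

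The data depend on $\Gamma$ only through the columns belonging to lifted discs that contain a proposal. There are at most $Cs$ such discs, each occupying at most a fraction $1/N$ of its component.

Draw an independent test point $(z,y)$ uniformly from $\Sigma$, with an independent sphere coordinate. If $s\le cN$, then with probability at least $0.99$ neither $(z,+1)$ nor $(z,-1)$ lies in one of those discs. On this event, condition on $z$, $y$ and everything used to generate the data. The vector $\Gamma\Theta(z,y)$ is then a centered Gaussian whose covariance does not depend on $y$. The learner's input is thus independent of $y$, so its prediction is at distance at least one from $y$ with probability at least $1/2$.

After removing bad matrices and failed simulations, such an error still has probability at least $0.4$. For good $\Gamma$, the uniform measure on $M_\Gamma$ has density at least $1/16$ with respect to our test distribution. Some good $\Gamma$ therefore has risk at least $0.4/16=1/40$. ∎

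**Construction 1.** Fix a closed surface $\Sigma_0$ of genus two. Choose finitely many coordinate discs $(U_a,z_a)$, $a\le A$, and smooth cutoffs $\chi_a$ compactly supported in $U_a$, such that the interiors of the sets $\{\chi_a=1\}$ cover $\Sigma_0$. The functions $(\chi_a,\chi_az_a)$ together embed $\Sigma_0$ in $\mathbb R^{3A}$. Give $\Sigma_0$ the induced metric.

Its fundamental group surjects onto the free group on two generators, and two random permutations generate an expander with high probability (Friedman, 2008). By Brooks (1986), there are therefore connected $N$-sheeted covers $\Sigma_N$ with $\lambda_2(\Sigma_N)\ge c$ for all $N$.

Each disc has $2N$ lifts to $\Sigma=\Sigma_N\times\{\pm1\}$. Give each lifted disc its own copy of $(\chi_a,\chi_az_a)$, extended by zero. These functions define an isometric embedding $\Theta:\Sigma\to\mathbb R^{6AN}$ with $|\Theta(z,+1)|=|\Theta(z,-1)|\le C$.

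For points within a small fixed distance, the chord and tangent plane are congruent to those of $\Sigma_0$. All other pairs have images at distance at least $c$, as one sees in a lifted disc whose cutoff equals one near the first point. By the scaled form of (G1), $\Theta(\Sigma)$ has reach at least $c$.

A chord minus a tangent vector at one of its ends has at most $6A$ nonzero coordinates. Let $\Gamma$ have $D'=\lceil C\log(2N)\rceil$ rows and independent $\mathcal N(0,1/D')$ entries. Call it good if it changes the length of every $6A$-sparse vector by a factor of at most two. This has probability at least $0.99$ (Baraniuk et al., 2008).

A good matrix preserves the metric, the eigenvalues and the criterion (G1) up to constant factors. For a suitable constant $C_0$, the product $M_\Gamma$ thus has reach at least one, radius at most $C$, and $\lambda_3\ge c$. Its volume is at most

$$CN\operatorname{vol}(S^{d-2})\le CNd\operatorname{vol}(S^d),$$

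so we take $N=\lfloor K/(Cd)\rfloor$. The space $H_M$ consists of the locally constant functions. Each component has mass at least $1/17$, so $B_M\le5$.

### 2.3 Discussion

1. Fix $\varepsilon$. Suppose that $\lambda\le d/\varepsilon$, that $\log K=O(d)$, and that $D,\rho,k,1/\lambda,1/\delta$ are polynomial in $d$. Then (3) reads $m\ge K\exp(O(\log^{16}d))$. Where Theorem 3 also applies and $K=e^{ad}$, the critical sample size is $e^{(a+o(1))d}$. The exponential rate is thus determined exactly.

2. On the problems of Theorem 3, a supervised learner needs $cK/d$ labels. Corollary 2 with $k=2$ reaches any fixed error with $O(1)$ labels and a nearly minimal number of unlabeled examples.

3. The result concerns large $d$, and we have not optimized the exponents in (3). It does not improve on graph methods for fixed $d$ as $\varepsilon\to0$, or when $\lambda$ is exponentially small.

## 3. Learning the Laplacian Without Close Neighbors

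### 3.1 The Algorithm

Set $\varepsilon_1=c_1\varepsilon^5$ and $\delta_1=e^{-C_1\ell}$, where $c_1$ is a small constant and $C_1$ is a large one chosen afterwards. With the constant $c_2\le1$ of Lemma 5 below, set

$$\Lambda=\log\frac{D+\log K}{\varepsilon_1\delta_1},\qquad \sigma=\frac{c_2\varepsilon_1}{\sqrt{\log K+d\Lambda}}.\tag{4}$$

We move functions between manifolds through the noise. For a bounded function $g$ on $M$, a bounded function $v$ on $\mathbb R^D$, and $X\sim\mu$, define

$$g^\sharp(y)=E[g(X)\mid X+\sigma Z=y],\qquad Tv(x)=E\,v(x+\sigma Z),\qquad Jg=Tg^\sharp .$$

The function $Jg$ is smooth on all of $\mathbb R^D$, so it can be restricted to a second manifold $\hat M$. Hats denote the same objects built from $\hat M$. In particular, $\hat J$ carries functions on $\hat M$ back to $M$.

The algorithm has three steps.

1. Before seeing data, partition $\mathfrak M$ into the fewest classes within which the densities $\mu_M*\gamma_{\sigma/\sqrt2}$ differ by at most $\delta_1/6$ in $L^1$. Choose a representative of each class.
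2. Add independent noise with law $\gamma_{\sigma/\sqrt2}$ to the unlabeled examples. Select a representative $\hat M$ by the minimum distance density estimate.
3. Let $\Omega=\{x\in\hat M:\sum_{i\le k}\hat\phi_i(x)^2\le k/\sqrt{\delta_1}\}$. Return $\Psi=\operatorname{span}\{\hat J(1_\Omega\hat\phi_i):i\le k\}$.

**Proof of Theorem 1** We have $\sigma\le\varepsilon_1/\sqrt d$ and $1/\sigma\le\sqrt{C_1}\,e^{C\ell}$. Hence, for large $C_1$,

$$\sigma\sqrt\lambda\le c_1\varepsilon^4,\qquad \eta:=\delta_1^{1/4}\Big(\sqrt k+\frac1{\sigma\sqrt\lambda}\Big)\le(c_1\varepsilon\delta)^2.$$

*Selection.* By Proposition 6, the number $N$ of classes satisfies

$$\log N\le K\exp\big(C\ell^{15}/(d\sigma^2)\big).$$

With probability at least $1-\delta$, the minimum distance estimate among $N$ densities has $L^1$ error at most three times the best available error plus $C\sqrt{\log(N/\delta)/m}$ (Devroye and Lugosi, 2001, Chapter 6). Since $1/(d\sigma^2)\le C\varepsilon^{-10}(1+\log K/d)\ell$, condition (3) gives

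$$\|\mu*\gamma_{\sigma/\sqrt2}-\hat\mu*\gamma_{\sigma/\sqrt2}\|_1\le\delta_1.\tag{5}$$

Assume (5) from now on. For $\|g\|_\infty\le b$, Lemma 4 yields $\|Jg\|_\infty\le b$ and

$$\begin{aligned}\|Jg\|_{\hat\mu}&\le\|g\|+\sqrt{\delta_1}\,b,\\ \sqrt{\hat{\mathcal E}(Jg)/\lambda}&\le(1+\varepsilon_1)\sqrt{\mathcal E(g)/\lambda}+2\eta b,\\ \|\hat JJg-g\|&\le3c_1\varepsilon^4\sqrt{\mathcal E(g)/\lambda}+6\eta b.\end{aligned}\tag{6}$$

The same bounds hold with the two manifolds exchanged.

*Part (a).* Let $\hat\Pi$ project onto the first $k$ eigenfunctions of $\hat M$. Put $b=\|f\|_\infty$ and $w=Jf-1_\Omega\hat\Pi Jf$. Markov's inequality gives $\hat\mu(\Omega^c)\le\sqrt{\delta_1}$. Together with the Cauchy–Schwarz inequality on $\Omega$, this yields

$$\|w\|_{\hat\mu}\le\|(I-\hat\Pi)Jf\|_{\hat\mu}+b\delta_1^{1/4},\qquad\|w\|_\infty\le2b\sqrt k\,\delta_1^{-1/4}.$$

Since $\hat JJf-\hat Jw\in\Psi$, the first and third lines of (6) imply

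$$\operatorname{dist}(f,\Psi)\le\|(I-\hat\Pi)Jf\|_{\hat\mu}+3c_1\varepsilon^4\sqrt{\mathcal E(f)/\lambda}+9\eta b.\tag{7}$$

Now $\hat M\in\mathfrak M$, so (1) applies on $\hat M$. Combining it with the second line of (6) proves (a).

*Part (b).* Put $\beta=c_1\varepsilon^4+\eta B_M$. If $\beta>1$, then $\delta B_M\ge1$ and the claim is trivial. Otherwise, take $f\in H_M$ with $\|f\|=1$, and define functionals on $M$ and $\hat M$ by

$$F(u)=\|u-f\|^2+\mathcal E(u)/\lambda,\qquad\hat F(v)=\|v-Jf\|_{\hat\mu}^2+\hat{\mathcal E}(v)/\lambda .$$

Their minimizers are $u=Gf$ and $\hat u=\hat GJf$, where $G=(I+\Delta_M/\lambda)^{-1}$. Both are bounded by $B_M$, by the maximum principle. Comparison with zero shows that both minima are at most $4$. Since $\mathcal E(f)\le\lambda$, the bounds (6) give

$$\sqrt{\hat F(Ju)}\le\sqrt{F(u)}+C\beta\le\sqrt{F(\hat J\hat u)}+C\beta\le\sqrt{\hat F(\hat u)}+C\beta .$$

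In the last step we wrote $\hat J\hat u-f=\hat J(\hat u-Jf)+(\hat JJf-f)$. Because $\hat F(v)-\hat F(\hat u)\ge\|v-\hat u\|_{\hat\mu}^2$, we conclude that

$$\|JGf-\hat GJf\|_{\hat\mu}\le C\sqrt\beta .$$

We finish with the argument of Davis and Kahan (1970). Let $A$ be the restriction of $(I-\hat\Pi)J$ to $H_M$. In operator norm, $\|AG-\hat GA\|\le C\sqrt\beta$. The spectral cutoffs give $\|AG\|\ge\|A\|/(2-\varepsilon)$ and $\|\hat GA\|\le\|A\|/2$. Therefore

$$\|A\|\le C\sqrt\beta/\varepsilon\le(\varepsilon+\delta B_M)/2$$

for small $c_1$, where we used $B_M\ge1$. Inserting this in (7) proves (b). ∎

### 3.2 What the Noise Preserves

Comparing spectra through maps that almost decrease energy is standard (see Burago et al., 2014). Here the comparison passes through the energy of two noisy views of a point, a quantity also used in contrastive learning (HaoChen et al., 2021).

**Lemma 4** *Let $M,\hat M\in\mathfrak M$ satisfy (5), with $\sigma$ as in (4). If $\|g\|_\infty\le b$, then $\|Jg\|_\infty\le b$ and $\|Jg\|_{\hat\mu}^2\le\|g\|^2+\delta_1b^2$. If also $g\in H^1(M)$, then*

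$$\hat{\mathcal E}(Jg)\le(1+\varepsilon_1)\mathcal E(g)+\frac{3\delta_1b^2}{\sigma^2},\qquad\|\hat JJg-g\|\le3\sigma\sqrt{\mathcal E(g)}+6b\sqrt{\delta_1}.$$

**Proof** Let $Y=X+\sigma Z$ and $Y'=X+\sigma Z'$, with independent noises. Their average has law $\mu*\gamma_{\sigma/\sqrt2}$, and their difference is an independent Gaussian. So the laws of $(Y,Y')$ and $(\hat Y,\hat Y')$ are within $\delta_1$ in $L^1$. The first two claims follow because conditional expectations contract $L^\infty$ and $L^2$.

Put $v=g^\sharp$ and $e^2=E(v(Y)-g(X))^2$. By Lemma 5,

$$e^2\le(1+\varepsilon_1)\sigma^2\mathcal E(g)+\delta_1b^2.$$

Consider

$$\mathcal D=\tfrac12E(v(Y)-v(Y'))^2=E\operatorname{Var}(v(Y)\mid X)\le e^2 .$$

Its counterpart on $\hat M$, for the same $v$, satisfies $\hat{\mathcal D}\le e^2+2\delta_1b^2$. Since $\sigma\nabla Tv(x)=E[Zv(x+\sigma Z)]$, Bessel's inequality gives $\sigma^2|\nabla Tv(x)|^2\le\operatorname{Var}v(x+\sigma Z)$. Integrating over $\hat M$ proves the energy bound.

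Finally, let $v_1(y)=E[Tv(\hat X)\mid\hat Y=y]$. Jensen's inequality gives $E(v_1-v)^2(\hat Y)\le\hat{\mathcal D}$, and hence $E(v_1-v)^2(Y)\le e^2+6\delta_1b^2$. We have $\hat JJg(X)=E[v_1(Y)\mid X]$, so

$$\|\hat JJg-g\|\le e+\sqrt{e^2+6\delta_1b^2}.$$

This implies the last claim. ∎

The next lemma says that noise loses little information about a smooth function. The noise vector may be much longer than the reach, and we have no control over derivatives of the curvature.

**Lemma 5** *There is an absolute constant $c_2\in(0,1]$ with the following property. For $\varepsilon_1,\delta_1\in(0,1/2]$, $\sigma$ as in (4), $M\in\mathfrak M$, and bounded $g\in H^1(M)$,*

$$E\operatorname{Var}(g(X)\mid X+\sigma Z)\le(1+\varepsilon_1)\sigma^2\mathcal E(g)+\delta_1\|g\|_\infty^2 .$$

**Proof** Take a small constant $c_0$, then a large constant $C_2$, and put $c_2=c_0/\sqrt{C_2}$. Write

$$a=c_0\varepsilon_1,\qquad u=C_2(\log K+d\Lambda),\qquad\sigma=\frac a{\sqrt u},\qquad h=\frac{a\sigma}{\sqrt D+\sqrt{2u}}.$$

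Condition on $X$, and choose a maximal geodesically $h$-separated set $\mathcal N\subset M$. Its size is at most $N=K(2\pi/h)^d$. Since $\log(1/h)\le C(\Lambda+\log(C_2/c_0))$, we can choose $C_2$ so that $N^2e^{-u}\le\delta_1/100$.

The matrix $P_x-P_{x'}$ has rank at most $2d\le2u$. Gaussian concentration, (G1) and a union bound show that, outside an event of probability $\delta_1/20$, all $x,x'\in\mathcal N$ satisfy

$$\begin{gathered}|Z|\le\sqrt D+\sqrt{2u},\qquad\langle Z,x-X\rangle\le\sqrt{2u}\,|x-X|,\\ |\langle Z,(I-P_x)(x'-x)\rangle|\le\sqrt u\,|x-x'|^2,\qquad|(P_x-P_{x'})Z|\le6\sqrt u\,|x-x'|.\end{gathered}\tag{8}$$

Assume (8). With $W(x)=\sigma\langle Z,x-X\rangle$, the posterior $\nu$ given $X+\sigma Z$ is proportional to

$$\exp\big((W(x)-|x-X|^2/2)/\sigma^2\big)\,d\mu(x).$$

Let $B$ be the geodesic ball of radius $\sqrt a$ about $X$.

*The posterior is concentrated on $B$.* If $x\notin B$, then $t=|x-X|\ge\sqrt a/2$ by (G3). Passing to a nearest point of $\mathcal N$ bounds the exponent by

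$$-\frac{t^2}{2\sigma^2}+\frac{\sqrt{2u}\,t}\sigma+1\le1-\frac{t^2}{4\sigma^2}\le1-u.$$

Within distance $h$ of $X$, the exponent is at least $-1$. Thus $\nu(B^c)\le e^{2-u}K(\pi/h)^d\le\delta_1/10$.

*The posterior on $B$ satisfies a Poincaré inequality.* We use the dimension-free extension theorem of Wells (1973) and Le Gruyer (2009). Suppose that values $w_x$ and vectors $g_x$, given on a subset of Euclidean space, satisfy

$$|w_{x'}-w_x-\langle g_x,x'-x\rangle|\le L|x-x'|^2,\qquad|g_x-g_{x'}|\le L|x-x'|.$$

Then they are the values and gradients of a function on the whole space whose gradient is $CL$-Lipschitz.

By (8), this applies on $\mathcal N$ with $w_x=W(x)$, $g_x=\sigma P_xZ$ and $L=6a$. Call the extension $\tilde W$. Comparing any $x\in M$ with a nearest net point gives

$$|\tilde W(x)-W(x)|\le2\sigma|Z|h+Cah^2\le Ca\sigma^2,$$
$$|(I-P_x)\nabla\tilde W(x)|\le Cah+2h\sigma|Z|\le Ca.$$

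After mollification we may assume that $\tilde W$ is smooth, with bounds of the same form. Its Hessian on $M$ is its ambient Hessian plus the second fundamental form paired with its normal gradient. This has norm at most $Ca$.

On $B$, (G1) gives $\operatorname{Hess}_M(|x-X|^2/2)\succeq1-a/2$. Also $\operatorname{Ric}\succeq-2d\ge-2a^2/\sigma^2$. Hence

$$\operatorname{Ric}+\operatorname{Hess}_M\frac{|x-X|^2/2-\tilde W}{\sigma^2}\succeq\frac{1-Ca}{\sigma^2}\quad\text{on }B.$$

The boundary of $B$ is convex by (G2). By the Bakry–Émery criterion for convex domains (see Kolesnikov and Milman, 2017), the measure on $B$ with $\tilde W$ in place of $W$ has Poincaré constant $\sigma^2/(1-Ca)$. Returning to $W$ changes the density by a factor between $e^{-Ca}$ and $e^{Ca}$. For small $c_0$, the measure $\nu(\cdot\mid B)$ therefore has Poincaré constant $(1+\varepsilon_1)\sigma^2$.

Centering $g$ at its posterior mean on $B$, we obtain

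$$\operatorname{Var}_\nu g\le(1+\varepsilon_1)\sigma^2\int|\nabla g|^2d\nu+\tfrac{4}{10}\delta_1\|g\|_\infty^2.$$

When (8) fails, we use $\operatorname{Var}_\nu g\le\|g\|_\infty^2$. The average of the posteriors is $\mu$, so taking expectations finishes the proof. ∎

## 4. The Size of the Class of Smoothed Manifolds

In this section $0<\sigma\le1/\sqrt d$ and $0<\delta\le1/2$ are arbitrary, and $\ell'=\log(D\rho/(\sigma\delta))$. In the application to Section 3, $\ell'\le C\ell$.

### 4.1 Mixtures of Hemispheres

**Proposition 6** *The family $\{\mu_M*\gamma_\sigma:M\in\mathfrak M\}$ can be partitioned into $N$ sets of $L^1$ diameter at most $\delta$, where*

$$\log N\le K\exp\big(C\ell'^{15}/(d\sigma^2)\big).$$

**Proof** Consider all $(6/\sqrt d)$-Lipschitz maps $\Phi$ from Gaussian space $\mathbb R^d$ into the ball of radius $\rho$. We apply Lemma 8 below, with accuracy $\delta/2$, to the Ornstein–Uhlenbeck operator

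$$Pf(x)=Ef(\sqrt{1-s}\,x+\sqrt s\,Z),\qquad s=d\theta^2/36.$$

The Gaussian Poincaré inequality shows that the image of $P(x,\cdot)$ under $\Phi$ has Poincaré constant $\theta^2$. The eigenvalue of $P$ on Hermite polynomials of degree $i$ is $(1-s)^{i/2}$. It exceeds $e^{-C\ell'^2}$ only for $i\le i_0=C\ell'^{14}/(d\sigma^2)$, and these degrees span at most $(d+1)^{i_0}$ dimensions.

The smoothed images of the Gaussian measure thus fall into $N_0$ classes of diameter at most $\delta/2$, with $\log N_0\le\exp(C\ell'^{15}/(d\sigma^2))$.

By Lemma 7, each $\mu_M$ is within $\delta/4$ of an average of $r=\lceil32K/\delta^2\rceil$ such images. Classify $M$ by the resulting list of $r$ classes. There are at most $N_0^r$ lists, and manifolds with the same list have smoothed measures within $\delta$. ∎

**Lemma 7** *For $M\in\mathfrak M$ and any integer $r\ge1$, there are $(6/\sqrt d)$-Lipschitz maps $\Phi_1,\dots,\Phi_r:\mathbb R^d\to M$ such that*

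$$\Big\|\mu-\frac1r\sum_i\operatorname{law}(\Phi_i(Z))\Big\|_1\le\sqrt{2K/r}.$$

**Proof** In normal coordinates, the uniform measure on a hemisphere of $S^d$ has density

$$\frac2{\operatorname{vol}(S^d)}\Big(\frac{\sin|v|}{|v|}\Big)^{d-1},\qquad|v|\le\pi/2.$$

The series $-\log(\sin t/t)=t^2/6+\cdots$ has only even powers, all with positive coefficients. So this density is $(d/6)$-strongly log-concave. By the contraction theorem of Caffarelli (2000), it is a $\sqrt{6/d}$-Lipschitz image of the standard Gaussian.

Place this measure in $T_xM$, and let $\nu_x$ be its image under $\exp_x$. By (G2) and Rauch's comparison theorem, $\exp_x$ has Lipschitz constant at most $\sinh(\pi/\sqrt2)/(\pi/\sqrt2)<2.1$ on the support. Thus $\nu_x$ is a $(6/\sqrt d)$-Lipschitz image of the Gaussian.

Again by (G2), $\exp_x$ is injective on the support, with Jacobian at least $(\sin|v|/|v|)^{d-1}$. This cancels the factor in the density, and we get

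$$d\nu_x/d\mu\le2K.$$

Moreover, $\int\nu_x\,d\mu(x)=\mu$, because the geodesic flow preserves the Liouville measure.

Now draw $x_1,\dots,x_r$ independently from $\mu$. At almost every point, the average of the densities $d\nu_{x_i}/d\mu$ has mean one and variance at most $2K/r$. Its expected $L^1(\mu)$ distance from one is therefore at most $\sqrt{2K/r}$. ∎

**Lemma 8** *Put $q=\lceil\log_2(4\sqrt D/\delta)\rceil$ and $\theta=\sigma/(10q^6)$. Let $P$ be a Markov kernel that is self-adjoint, positive semidefinite and compact on $L^2(\nu)$, for a probability measure $\nu$. Suppose it has at most $N$ eigenvalues above $e^{-C\ell'^2}$.*

*Consider the maps $\Phi$ into the ball of radius $\rho$ in $\mathbb R^D$ under which the image of every $P(x,\cdot)$ has Poincaré constant $\theta^2$. The measures $(\Phi_\#\nu)*\gamma_\sigma$ can be partitioned into at most $\exp(Ne^{C\ell'^2})$ sets of $L^1$ diameter at most $\delta$.*

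**Proof** Let $\mathbf m_\Phi(x)=\big(P[(\Phi/\rho)^{\otimes j}](x)\big)_{j\le q}$ be the list of local moments. Each entry has Euclidean norm at most one.

Expanding the logarithm of the moment series writes the normalized cumulant $\kappa_j$ of Section 4.3 as a sum over the $2^{j-1}$ compositions of $j$. A composition with $r$ parts contributes a symmetrized product of $r$ moments, with coefficient at most $1/r$ in absolute value. The local cumulants of two maps therefore differ by at most $(2\rho)^j|\mathbf m_\Phi(x)-\mathbf m_{\Phi'}(x)|$.

Apply Lemma 10 for each $x$ and integrate, using $\nu P=\nu$. The two smoothed measures are within

$$\delta/4+q(2\rho/\theta)^q\,\|\mathbf m_\Phi-\mathbf m_{\Phi'}\|_{L^2(\nu)}.$$

It suffices to partition the functions $\mathbf m_\Phi$ into sets of diameter $\beta=(\delta/2q)(\theta/2\rho)^q$. Note that $\beta/(4\sqrt q)\ge e^{-C\ell'^2}$.

Each $\mathbf m_\Phi$ is the image under $P$ of a function of norm at most $\sqrt q$. Its component beyond the first $N$ eigenfunctions thus has norm at most $\beta/4$. The remaining component lies in a ball of radius $\sqrt q$ and dimension at most $NqD^q$. That ball splits into $(C\sqrt q/\beta)^{NqD^q}$ sets of diameter $\beta/2$. ∎

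### 4.2 Knowing the Manifold up to Isometry

In Niyogi's example, the intrinsic geometry is known and only the embedding is hidden. For such classes, the spectrum gives another bound.

**Theorem 9** *Let $\lambda\le d/\varepsilon$, and suppose the learner knows that $M\in\mathfrak M$ is isometric to a given Riemannian manifold $M_0$. Let $N_*$ be the number of eigenvalues of $M_0$ that are at most $C\varepsilon^{-10}(d+\log K)\ell^{15}$. Then the conclusions of Theorem 1 hold for $m\ge N_*e^{C\ell^2}$.*

**Proof** Apply Lemma 8, at the noise level and accuracy of the algorithm, to the heat operator $P=e^{-t\Delta_{M_0}}$ with $t=\theta^2/4$. Since $\operatorname{Ric}\succeq-2d$, each $P(x,\cdot)$ has Poincaré constant $(e^{4dt}-1)/(2d)\le\theta^2$ (Bakry et al., 2014, Section 4.7). Its image under an isometric embedding has the same bound.

The eigenvalues of $P$ above $e^{-C\ell'^2}$ correspond to Laplace eigenvalues below $C\ell^{14}/\sigma^2$. By (4), there are at most $N_*$ of them. Now run the algorithm on the subclass of $\mathfrak M$ isometric to $M_0$, using this partition in place of Proposition 6. ∎

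For example, let $M_0$ be the round sphere of fixed radius $a>1$. Take $k=d+2$, $\lambda=2(d+1)/a^2$ and $\varepsilon\le1/3$. Then $B_M=\sqrt{d+2}$, and the signs of the first harmonics are hemispheres, which generalize Niyogi's half circles. If $D$ and $\rho$ are polynomial in $d$, the argument of Corollary 2 learns these to any fixed error, over all isometric embeddings of reach at least one. It uses $O(d)$ labels and $\exp(\operatorname{polylog}d)$ unlabeled examples, although $K=a^d$.

### 4.3 Comparing Smoothed Measures by Cumulants

It remains to prove the estimate used in Lemma 8. For a random vector $U$ with all moments, define symmetric tensors $\kappa_j(U)$ and Appell polynomials $A_j$ by the formal series

$$\log Ee^{\langle\xi,U\rangle}=\sum_{j\ge1}\langle\kappa_j(U),\xi^{\otimes j}\rangle,\qquad\frac{e^{\langle\xi,x\rangle}}{Ee^{\langle\xi,U\rangle}}=\sum_{j\ge0}\langle A_j(x),\xi^{\otimes j}\rangle.$$

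Comparing coefficients gives, for symmetric $S$ of order $j\ge1$,

$$EA_j(U)=0,\qquad\partial_i\langle S,A_j\rangle=\langle S(e_i,\cdot),A_{j-1}\rangle,\qquad E\big[U\cdot\nabla\langle S,A_j\rangle(U)\big]=j\langle S,\kappa_j(U)\rangle.\tag{9}$$

We write $|S|$ for the Euclidean norm of a tensor. We write $\|S\|_*$ for its largest operator norm as a matrix, over all divisions of its indices into two nonempty groups.

**Lemma 10** *Let $X,X'$ be bounded random vectors in $\mathbb R^D$, each with Poincaré constant $\theta^2$. If $q\ge3$ and $\sigma\ge10q^6\theta$, then*

$$\|\operatorname{law}(X+\sigma Z)-\operatorname{law}(X'+\sigma Z)\|_1\le2^{-q}\sqrt D+\sum_{j\le q}\theta^{-j}|\kappa_j(X)-\kappa_j(X')|.$$

**Proof** Translate and rescale so that $EX=0$ and $\theta=q^{-5}/2$. Take $X$, $X'$ and $Z$ independent. By Lemmas 11 and 12, there is a polynomial $V=V(Z)$ such that $X+V$ has the cumulants of a standard Gaussian up to order $q$.

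Let $U$ be either $X+V$ or $X'+V$, and put $e_j=\kappa_j(U)-\kappa_j(Z)$ for $j\le q$. In the first case $e_j=0$, and in the second $e_j=\kappa_j(X')-\kappa_j(X)$. In both cases $E|U-EU|^2\le2D$.

Let $\Pi_p$ project onto polynomials of degree at most $p$ in $Z$, with coefficients depending on $X$ or $X'$. Suppose that $Eu(U)=0$ and $1\le p\le q^2$. The Poincaré inequality bounds the component of degree zero, and the Hermite expansion bounds the others:

$$\|\Pi_pu(U)\|^2\le\theta^2\|\Pi_0\nabla u(U)\|^2+\|\Pi_{p-1}(DV\,\nabla u(U))\|^2\le4\|\Pi_{p+q}\nabla u(U)\|^2.\tag{10}$$

The second inequality is the dual form of the bound on the Jacobian $DV$ in Lemma 12.

Let $F$ have bounded derivatives. Using the Appell polynomials of $U$, set

$$F_0=F-\sum_{j=0}^q\langle E\nabla^jF(U),A_j\rangle.$$

By (9), $E\nabla^jF_0(U)=0$ for $j\le q$. Applying (10) to the entries of $\nabla F_0,\dots,\nabla^qF_0$ in turn gives $\|\Pi_q\nabla F_0(U)\|\le2^q\sup|\nabla^{q+1}F|$. Since $U$ has degree less than $q$ in $Z$, the last identity in (9) yields

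$$\big|E[U\cdot\nabla F(U)-\operatorname{tr}\nabla^2F(U)]\big|\le\sum_{j\le q}j|e_j|\sup|\nabla^jF|+2^q\sqrt{2D}\,\sup|\nabla^{q+1}F|.$$

Apply this to the Ornstein–Uhlenbeck evolution of $F$, whose $j$th derivatives decay as $e^{-jt}$, and integrate over $t\ge0$. We obtain

$$|EF(U)-EF(Z)|\le\sum_{j\le q}|e_j|\sup|\nabla^jF|+2^q\sqrt{2D}\,\sup|\nabla^{q+1}F|.\tag{11}$$

Now take $F=f*\gamma_s$, with $|f|\le1$ and $s=4\sqrt{q+1}$. Bessel's inequality gives $|\nabla^jF|\le\sqrt{j!}/s^j\le4^{-j}$ for $j\le q+1$.

We use (11) twice on $EF(X+V+X')$. Conditioning on $X'$ compares it with $EF(Z+X')$, and conditioning on $X$ compares it with $EF(Z+X)$. Hence

$$|EF(X+Z)-EF(X'+Z)|\le2^{-q}\sqrt D+\sum_{j\le q}|\kappa_j(X)-\kappa_j(X')|.$$

Since $\theta\le1$, this proves the claim at noise level $\sqrt{1+s^2}\le5\sqrt q\le10q^6\theta$. Further noise only decreases the distance. ∎

**Lemma 11** *If a bounded random vector $X$ has Poincaré constant $\theta^2$, then $\|\kappa_j(X)\|_*\le\theta^j$ for $j\ge2$.*

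**Proof** Iterating the Poincaré inequality with (9) gives $E\langle S,A_p(X)\rangle^2\le\theta^{2p}|S|^2$. So the bilinear form $B_{pr}=E[A_p(X)\otimes A_r(X)]$ has operator norm at most $\theta^{p+r}$. Writing $L(\xi)=\log Ee^{\langle\xi,X\rangle}$, we have

$$L(\xi+\zeta)-L(\xi)-L(\zeta)=\log\Big(1+\sum_{p,r\ge1}B_{pr}(\xi^{\otimes p},\zeta^{\otimes r})\Big).$$

The part of bidegree $(p,r)$ on the left is $\binom{p+r}p\kappa_{p+r}$. On the right, operator norms multiply under tensor products and do not increase on restriction to symmetric tensors. The norm of this part is therefore at most $\theta^{p+r}$ times the coefficient of $x^py^r$ in

$$-\log\Big(1-\frac{xy}{(1-x)(1-y)}\Big)=-\log(1-x-y)+\log(1-x)+\log(1-y).$$

That coefficient is $\binom{p+r}p/(p+r)$. ∎

**Lemma 12** *Let $q\ge3$ and $a=q^{-5}$. Let $t_2,\dots,t_q$ be symmetric tensors, with $t_j$ of order $j$ and $\|t_j\|_*\le a^j/2$. There is a polynomial map $V:\mathbb R^D\to\mathbb R^D$ of degree less than $q$ such that*

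$$EV(Z)=0,\qquad\kappa_j(V(Z))=\kappa_j(Z)+t_j\quad(2\le j\le q).$$

*Its Jacobian is symmetric, and $\|DV\,v\|\le\frac32\|v\|$ in Gaussian $L^2$ for every polynomial vector field $v$ of degree at most $q^2$.*

**Proof** We begin with a fact about contractions. Contract two tensors along at least one index, leaving each with a free index. Then the $*$-norm of the result is at most the product of their $*$-norms.

Indeed, in any division of the free indices into nonempty sets of inputs and outputs, one of the tensors has an input and the other has an output. The resulting matrix is a composition of matrix forms of the two tensors, each tensored with an identity. By induction, the bound extends to every connected network without loops in which each tensor keeps a free index.

Let $H_b$ be the Hermite tensors, defined by $e^{\langle\xi,z\rangle-|\xi|^2/2}=\sum_b\langle H_b(z),\xi^{\otimes b}\rangle/b!$. We seek

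$$V(z)=z+\sum_{j=2}^qS_j[H_{j-1}(z)],$$

where $S_j$ is symmetric, $\|S_j\|_*\le a^j$, and brackets denote contraction. Shifting the Gaussian by $\xi$ gives the formal identity

$$\log Ee^{\langle\xi,V\rangle}=\frac{|\xi|^2}2+\sum_j\langle S_j,\xi^{\otimes j}\rangle+\log E\exp\sum_j\sum_{b=1}^{j-1}\binom{j-1}b\langle S_j,\xi^{\otimes(j-b)}\otimes H_b(Z)\rangle.$$

Let $Q_j(S)$ be the tensor of degree $j$ in the last term. By the diagram formula for cumulants (Peccati and Taqqu, 2011), it is a symmetrized sum over connected networks without loops, with weight $1/r!$ for $r\ge2$ vertices. Every vertex keeps a free index. A network with $e$ edges and $j$ free indices therefore has norm at most $a^{j+2e}$.

For $j\le q$, we have $r\le\min(q,2e)$ and $2e\le q^2$. The choices of $(j,b)$ at the vertices number at most $q^{4e}$. The binomial factors contribute at most $q^{2e}$, and the pairings at most $(2e)^e\le q^{2e}$. Since $\sum_{r\ge2}1/r!<1$,

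$$\|Q_j(S)\|_*\le a^j\sum_{e\ge1}(q^8a^2)^e\le a^j/8.$$

The continuous map $S\mapsto t-Q(S)$ thus preserves the compact convex set $\{\|S_j\|_*\le a^j\}$. Brouwer's theorem gives a fixed point, for which $V$ has the required cumulants.

Finally, $DV=I+\sum_j(j-1)S_j[H_{j-2}]$ is symmetric. Let $\nabla^*$ be the Gaussian adjoint of $\nabla$. The operator identity $e^{\langle\xi,z\rangle-|\xi|^2/2}=e^{\langle\xi,\nabla^*\rangle}e^{\langle\xi,\nabla\rangle}$ gives, with $b=j-2$,

$$S_j[H_b]\,v=\sum_{i=0}^b\binom bi(\nabla^*)^i\big(S_j\nabla^{b-i}v\big).$$

Here $S_j$ acts as a matrix from $b-i+1$ indices to $i+1$ indices. On the polynomials that occur, $\nabla$ and $\nabla^*$ have norm at most $\sqrt{q^2+q}\le3q/2$. Hence

$$\|DV\,v\|\le\Big(1+\sum_{j\ge2}(j-1)(3q)^{j-2}q^{-5j}\Big)\|v\|\le\tfrac32\|v\|.\qquad∎$$

## 5. Conclusions

In the high-dimensional regime studied here, knowledge of the manifold is worth about $K$ unlabeled examples, where $K$ is its volume in units of the sphere of the same reach. Slightly below that number, no learner succeeds in the worst case, however many examples are labeled. Slightly above it, the standard guarantee of manifold regularization on a known manifold becomes available, even though typical sample points may have no close neighbor.

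Our algorithm searches a very large list of manifolds, and we do not know whether an efficient one can match it. Two further questions are whether the quasi-polynomial factor can be made polynomial at fixed accuracy, and what replaces $K$ for nonuniform data and weighted Laplacians.

## References

S. Alexander and R. Bishop. Gauss equation and injectivity radii for subspaces in spaces of curvature bounded above. *Geometriae Dedicata*, 117, 2006.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 28, 2008.

M. Belkin, P. Niyogi, and V. Sindhwani. Manifold regularization: A geometric framework for learning from labeled and unlabeled examples. *JMLR*, 7, 2006.

J.-D. Boissonnat, A. Lieutier, and M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *Journal of Applied and Computational Topology*, 3, 2019.

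R. Brooks. The spectral geometry of a tower of coverings. *Journal of Differential Geometry*, 23, 1986.

D. Burago, S. Ivanov, and Y. Kurylev. A graph discretization of the Laplace–Beltrami operator. *Journal of Spectral Theory*, 4, 2014.

L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 214, 2000.

Y. Chaubet and V. Divol. Minimax spectral estimation of weighted Laplace operators. arXiv:2511.22694, 2025.

C. Davis and W. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7, 1970.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

V. Divol. Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150, 2026.

M. Fathi. Higher-order Stein kernels for Gaussian approximation. arXiv:1812.02703, 2018.

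H. Federer. Curvature measures. *Transactions of the AMS*, 93, 1959.

C. Fefferman, S. Mitter, and H. Narayanan. Testing the manifold hypothesis. *Journal of the AMS*, 29, 2016.

J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS*, 195, 2008.

N. García Trillos, M. Gerlach, M. Hein, and D. Slepčev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Foundations of Computational Mathematics*, 20, 2020.

N. García Trillos, C. Li, and R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. arXiv:2506.00171, 2025.

K. Gatmiry, J. Kelner, and H. Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869, 2024.

A. Globerson, R. Livni, and S. Shalev-Shwartz. Effective semisupervised learning on manifolds. In *COLT*, 2017.

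L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

J. HaoChen, C. Wei, A. Gaidon, and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. In *NeurIPS*, 2021.

A. Kolesnikov and E. Milman. Brascamp–Lieb-type inequalities on weighted Riemannian manifolds with boundary. *Journal of Geometric Analysis*, 27, 2017.

*Learning a distribution can be exponentially easier than learning its score*. arXiv:2612.27425, 2026.

E. Le Gruyer. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. *Geometric and Functional Analysis*, 19, 2009.

A. Moscovich, A. Jaffe, and B. Nadler. Minimax-optimal semi-supervised regression on unknown manifolds. In *AISTATS*, 2017.

P. Niyogi. Manifold regularization and semi-supervised learning: Some theoretical analyses. *JMLR*, 14:1229–1250, 2013.

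P. Niyogi, S. Smale, and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete and Computational Geometry*, 39, 2008.

G. Peccati and M. Taqqu. *Wiener Chaos: Moments, Cumulants and Diagrams*. Springer, 2011.

A. Singh, R. Nowak, and X. Zhu. Unlabeled data: Now it helps, now it doesn't. In *NIPS*, 2008.

J. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *Journal of Differential Geometry*, 8, 1973.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48, 2020.
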